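# Optimal solutions in set optimization under a Palais–Smale condition at a single level

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a closed pointed convex cone with nonempty interior in a Banach space. Ha proved that a $K$-bounded, $K$-upper semicontinuous map with $K$-compact values on a complete metric space has a weak optimal solution in Kuroiwa's sense if it satisfies a Palais–Smale condition along all order-bounded sequences. We show that every point is then dominated by an optimal solution, and that only decreasing sequences need to be tested. We next consider the condition at a level, which tests only sequences whose values converge to a given set in a Hausdorff-type distance. If $K$ is polyhedral, the condition at one suitable level gives an optimal solution for any $K$-bounded map with $K$-closed values and closed lower level sets. No other cone has this property: there is then a $K$-bounded, $K$-convex, Lipschitz, compact-valued map on a half-line which satisfies the condition at every level and has no weak optimal solution. For maps with bounded range, the exact requirement is that the dual cone have a norm compact base.

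**Keywords** Set optimization · slope · Palais–Smale condition · optimal solution · domination property · polyhedral cone

## 1 Introduction

Let $F$ be a set-valued map from a complete metric space $X$ into a Banach space $Y$ ordered by a closed pointed convex cone $K$ with nonempty interior. Kuroiwa's set approach [15] ranks the points of $X$ by comparing their values as sets: $A$ precedes $B$ when $B\subseteq A+K$. If $X$ is not compact, an existence theorem needs a substitute for compactness, and the classical one is the Palais–Smale condition.

Ha [8] defined a slope suited to this approach and used it to prove the existence of a weak optimal solution [8, Theorem 6]. There $F$ is $K$-bounded, $K$-upper semicontinuous and $K$-compact-valued, and every sequence with order-bounded values and vanishing slopes is required to have a convergent subsequence. We know of no later improvement of this theorem. Other results on exact solutions in the set approach, such as those in [10, 11], use compactness-type assumptions instead. Palais–Smale conditions have mainly been developed for the vector approach, see [1] for set-valued maps and [13, 14, 16] for finite-dimensional vector problems.

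For a scalar function, the Palais–Smale condition is needed at only one level, the infimum. It is natural to ask whether one level also suffices in set optimization. For single-valued maps into a finite-dimensional space, testing all levels is the same as testing all order-bounded sequences. For sets it is strictly weaker, even when $K=\mathbb R^2_+$, because an order-bounded sequence of sets may have no convergent subsequence.

We prove the following results for maps with closed lower level sets. Minimality refers to the sets $\operatorname{cl}(F(x)+K)$. It is Kuroiwa's optimality when the sets $F(x)+K$ are closed, as they are in [8].

- For any $K$, a Palais–Smale condition along strictly decreasing sequences yields a minimal point below any point where a gap function is finite (Theorem 1). Neither $K$-boundedness nor compactness of the values is needed. In particular, Ha's hypotheses imply that every point is dominated by an optimal solution.
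- If $K$ is polyhedral and $F$ is $K$-bounded, then $F$ has *stable minimal levels*, and the condition at any one of them yields a minimal point (Theorems 2 and 3). The same holds if $F(X)$ is bounded and the dual cone has a norm compact base.
- Both assumptions on the cone are necessary for the respective classes of maps, even if the condition is imposed at all levels and only a weak solution is sought (Theorem 4).

The polyhedral case uses Maclagan's theorem on antichains of monomial ideals [18].

Section 2 fixes the notation and recalls Ha's theorem. Section 3 collects the scalar tools. Decreasing sequences are treated in Section 4 and the condition at a level in Section 5. Section 6 characterizes the cones.

## 2 Preliminaries

Throughout, $(X,d)$ is a nonempty complete metric space and $Y\ne\{0\}$ is a real Banach space with closed unit ball $\mathbb B$. The cone $K\subset Y$ is closed, convex and pointed, has nonempty interior, and has dual cone $K^*$. Fix $e\in\operatorname{int}K$ with $\|e\|=1$ and $c>0$ with $e+c\mathbb B\subseteq K$. The base
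$$S:=\{k\in K^*: k(e)=1\}$$
is convex, bounded and weak* compact, and $y\in K$ iff $k(y)\ge0$ for all $k\in S$. Hence $p(y):=\max_{k\in S}|k(y)|$ is a norm, and $p(y)e\pm y\in K$. The cone is *polyhedral* if it is a finite intersection of closed half-spaces. Since $K$ is pointed, this forces $\dim Y<\infty$.

For nonempty $A,B\subseteq Y$, write $A\preceq_l B$ if $B\subseteq A+K$, $A\prec_l B$ if $B\subseteq A+\operatorname{int}K$, and $A\equiv_l B$ if $A+K=B+K$. We also put
$$A^\uparrow:=\operatorname{cl}(A+K),\qquad A\sqsubseteq B\iff B\subseteq A^\uparrow ,$$
and write $A\sqsubset B$ if $A\sqsubseteq B$ and $A^\uparrow\neq B^\uparrow$. Note that
$$A^\uparrow+\operatorname{int}K=A+\operatorname{int}K. \tag{1}$$

A nonempty set $A$ is

- *proper* if $A+K\ne Y$, which by (1) means $A^\uparrow\neq Y$;
- *$K$-closed* if $A+K$ is closed;
- *$K$-bounded* if $A\subseteq M+K$ for some bounded $M$;
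- *$K$-compact* if every cover of $A$ by sets $U_\alpha+K$, with $U_\alpha$ open, has a finite subcover.

A $K$-bounded set is proper. A $K$-compact set is $K$-closed and $K$-bounded, see [17] and [10, Remark 2.1]. On $K$-closed sets, $\sqsubseteq$ and $\preceq_l$ coincide.

All maps $F:X\rightrightarrows Y$ below have proper values. A map with a closed domain is covered by taking that domain as $X$. We say that $F$

- is *$K$-bounded* if $F(X)$ is $K$-bounded;
- is *$K$-u.s.c.* if, for all $x$ and $\epsilon>0$, one has $F(u)\subseteq F(x)+\epsilon\mathbb B+K$ for $u$ near $x$;
- has *closed lower level sets* if $\{x: y\in F(x)^\uparrow\}$ is closed for every $y\in Y$.

The second property implies the third. The third implies that $\{x:F(x)\sqsubseteq A\}$ is closed for every $A$. We write $L(x):=\{u:F(u)\sqsubseteq F(x)\}$.

A point $\bar x$ is a *$\preceq_l$-minimizer*, or optimal solution, if $F(u)\preceq_lF(\bar x)$ implies $F(u)\equiv_lF(\bar x)$. It is a *weak $\preceq_l$-minimizer* if $F(u)\prec_lF(\bar x)$ implies $F(u)\equiv_lF(\bar x)$. It is a *$\sqsubseteq$-minimizer* if no $u$ satisfies $F(u)\sqsubset F(\bar x)$. These notions are global unless stated otherwise.

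Let $\Delta_{-K}(y):=d(y,-K)-d(y,Y\setminus(-K))$ and $h(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta_{-K}(a-b)$. For a map with $K$-bounded values, Ha's slope $|\nabla F|(x)$ is $0$ at a local weak $\preceq_l$-minimizer, and otherwise
$$|\nabla F|(x)=\limsup_{u\to x}\frac{-h(F(u),F(x))}{d(u,x)}.$$
It is nonnegative when the values are $K$-compact [8, Proposition 9].

**Condition (PS)** A sequence $\{x_i\}$ has a convergent subsequence whenever $|\nabla F|(x_i)\to0$ and $A_1\preceq_lF(x_i)\preceq_lA_2$ for some $K$-bounded sets $A_1,A_2$ and all $i$.

**Theorem A** [8, Theorem 6] *A $K$-bounded, $K$-u.s.c., $K$-compact-valued map satisfying (PS) has a weak $\preceq_l$-minimizer.*

## 3 Scalarization, a gap function and a global slope

For proper sets $A,B$ we use the Gerstewitz-type scalarization of [9, 12],
$$h_e(A,B):=\inf\{t\in\mathbb R: A\sqsubseteq B+te\}.$$

**Proposition 1** *Let $A,B,C$ be proper sets.*

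(i) *$h_e(A,B)>-\infty$. For real $t$, $h_e(A,B)\le t$ iff $A\sqsubseteq B+te$. If $B$ is $K$-bounded, then $h_e(A,B)$ is finite.*

(ii) *$h_e(A,C)\le h_e(A,B)+h_e(B,C)$ and $h_e(A,A)=0$.*

*Proof* (i) For any $b\in Y$, the sets $b+te+K$, $t\in\mathbb R$, cover $Y$. So $h_e(A,B)=-\infty$ would give $A^\uparrow=Y$. The equivalence holds because $A^\uparrow$ is closed and $A^\uparrow+K=A^\uparrow$. If $B$ is $K$-bounded and $a\in A$, then $B+te\subseteq a+K$ for large $t$.

(ii) The inequality follows from the transitivity and translation invariance of $\sqsubseteq$. It gives $h_e(A,A)\le2h_e(A,A)$, while $-\infty<h_e(A,A)\le0$. □

Define the *gap* and the *global slope* of $F$ by
$$\theta(x):=\sup_{u\in X}\big(-h_e(F(u),F(x))\big),\qquad \lambda(x):=\sup_{u\ne x}\frac{[-h_e(F(u),F(x))]^+}{d(u,x)},$$
where $[t]^+=\max\{t,0\}$ and an empty supremum is $0$. Both take values in $[0,+\infty]$ and depend only on the restriction of $F$ to $L(x)$. Up to sign, $\theta$ is the gap function of [10], and $\lambda$ is modelled on the nonlocal slopes of [5].

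We also use Cerami's weight [3], $\rho(x):=1+d(x,o)$, where $o\in X$ is fixed. None of the conditions below depends on the choice of $o$.

**Proposition 2**

(i) *$\theta(u)\le\theta(x)+h_e(F(u),F(x))$. In particular, $\theta(u)\le\theta(x)$ for $u\in L(x)$. If $\theta(x)<\infty$, then $\inf_{L(x)}\theta=0$.*

(ii) *If $F(X)+K\ne Y$, in particular if $F$ is $K$-bounded, then $\theta$ is finite everywhere.*

(iii) *If $F$ has $K$-bounded values, then $|\nabla F|\le\lambda$.*

*Proof* (i) The inequality is trivial if its right-hand side is infinite. Otherwise, for every $v$,
$$-\theta(x)\le h_e(F(v),F(x))\le h_e(F(v),F(u))+h_e(F(u),F(x)),$$
and the inequality follows. Given $\delta>0$, choose $u$ with $h_e(F(u),F(x))\le\min\{0,\delta-\theta(x)\}$. Then $u\in L(x)$ and $\theta(u)\le\delta$.

(ii) We have $h_e(F(u),F(x))\ge h_e(F(X),F(x))>-\infty$ for all $u$.

(iii) Let $-h(A,B)>r>0$. For each $b\in B$ there is $a\in A$ with $\Delta_{-K}(a-b)<-r$, and so $a-b+re\in-K$. Hence $h_e(A,B)\le-r$. This shows that $-h\le[-h_e]^+$. □

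The next statement is a slope form of the set-valued Ekeland principle, compare [6, 9].

**Proposition 3** *Let $F$ have closed lower level sets, let $0<\eta\le1$ and let $\theta(x)\le\eta^2$. Then there is $x'\in L(x)$ with*
$$d(x,x')\le\eta\rho(x),\qquad \rho(x')\lambda(x')\le2\eta .$$

*Proof* The function $\varphi(u):=h_e(F(u),F(x))$ is lower semicontinuous by Proposition 1(i). Moreover, $\varphi(x)=0$ and $\inf\varphi\ge-\eta^2$. Put $\epsilon:=\eta/\rho(x)$. Ekeland's principle [4] gives $x'$ such that
$$\varphi(x')+\epsilon d(x,x')\le0,\qquad \varphi(x')\le\varphi(u)+\epsilon d(u,x')\quad\text{for all }u.$$
The first relation yields $x'\in L(x)$ and $d(x,x')\le\eta\rho(x)$, so $\rho(x')\le2\rho(x)$. The second, together with $\varphi(u)\le h_e(F(u),F(x'))+\varphi(x')$, yields $\lambda(x')\le\epsilon$. □

**Proposition 4** *Let $x$ be a $\sqsubseteq$-minimizer. Then there is a weak $\preceq_l$-minimizer $u$ with $F(u)^\uparrow=F(x)^\uparrow$. If $F$ has $K$-closed values, then $x$ is a $\preceq_l$-minimizer.*

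*Proof* The last assertion is immediate. Put $C:=F(x)^\uparrow$, $C_0:=C+\operatorname{int}K$ and $Z:=\{u:F(u)^\uparrow=C\}$. By (1), $C_0=F(u)+\operatorname{int}K$ for all $u\in Z$.

Suppose that $u\in Z$ and $F(v)\prec_lF(u)$. Then $v\in Z$ by minimality, and
$$C_0\subseteq F(u)+K\subseteq F(v)+\operatorname{int}K=C_0 .$$
Thus any $u\in Z$ with $F(u)+K\ne C_0$ is a weak $\preceq_l$-minimizer. If there is no such $u$, then all values on $Z$ are $\equiv_l$-equivalent, and every point of $Z$ is a weak $\preceq_l$-minimizer. □

## 4 Existence of optimal solutions under a condition on decreasing sequences

**Condition (PS↓) at $x_0$** A sequence $\{x_i\}_{i\ge1}$ in $L(x_0)$ has a convergent subsequence whenever
$$F(x_{i+1})\sqsubset F(x_i)\ \text{ for all } i,\qquad \theta(x_i)\to0,\qquad \rho(x_i)\lambda(x_i)\to0 .$$

**Theorem 1** *Assume that $F$ has closed lower level sets, that $\theta(x_0)<\infty$, and that (PS↓) holds at $x_0$. Then $L(x_0)$ contains a $\sqsubseteq$-minimizer of $F$ and a weak $\preceq_l$-minimizer of $F$. If the values are $K$-closed, it contains a $\preceq_l$-minimizer of $F$.*

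*Proof* By Proposition 4 it suffices to find a $\sqsubseteq$-minimizer in $L(x_0)$. Suppose that there is none, so that every point of $L(x_0)$ has a point strictly below it.

Given $x_{i-1}$, choose $v$ with $F(v)\sqsubset F(x_{i-1})$. By Proposition 2(i), choose $u\in L(v)$ with $\theta(u)\le i^{-2}$. By Proposition 3, choose $x_i\in L(u)$ with $\rho(x_i)\lambda(x_i)\le2/i$. Then $F(x_i)\sqsubset F(x_{i-1})$ and $\theta(x_i)\le i^{-2}$.

By (PS↓), a subsequence converges to some $z$. The sets $L(x_i)$ are closed and nested, so $z$ belongs to all of them, and $\theta(z)=0$. Consequently $\theta=\lambda=0$ on $L(z)$. By (PS↓) again,

(∗) every sequence in $L(z)$ with strictly decreasing values has a convergent subsequence.

We now define points $z_\alpha\in L(z)$ for all ordinals $\alpha$, with $F(z_\beta)\sqsubset F(z_\alpha)$ whenever $\alpha<\beta$. Put $z_0=z$, and let $z_{\alpha+1}$ be any point strictly below $z_\alpha$.

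Let $\beta$ be a limit ordinal and $Z:=\{z_\alpha:\alpha<\beta\}$. Every sequence of ordinals has a constant or a strictly increasing subsequence. By (∗), every sequence in $Z$ therefore has a convergent subsequence, and $\operatorname{cl}Z$ is compact. The nested nonempty closed sets $L(z_\alpha)\cap\operatorname{cl}Z$, $\alpha<\beta$, have a common point, which we call $z_\beta$. It satisfies $F(z_\beta)\sqsubseteq F(z_{\alpha+1})\sqsubset F(z_\alpha)$ for all $\alpha<\beta$.

The points $z_\alpha$ are pairwise distinct. This is impossible for ordinals of cardinality larger than that of $X$. □

**Corollary 1** *Under the assumptions of Theorem A, for every $x_0\in X$ there is a $\preceq_l$-minimizer $\bar x$ with $F(\bar x)\preceq_lF(x_0)$.*

*Proof* The values are $K$-closed, the lower level sets are closed, and $\theta(x_0)<\infty$ by Proposition 2(ii). A sequence as in (PS↓) satisfies $F(X)\preceq_lF(x_i)\preceq_lF(x_0)$ and $0\le|\nabla F|(x_i)\le\lambda(x_i)\to0$. Thus (PS) implies (PS↓), and Theorem 1 applies. □

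*Remark 1* (a) Finiteness of $\theta$ at some point is necessary even for a weak solution. Indeed, if $h_e(F(u),F(x))<0$, then $F(u)\prec_lF(x)$ by (1), and $F(u)\not\equiv_lF(x)$ by Proposition 1(ii). So $\theta$ vanishes at every weak $\preceq_l$-minimizer.

(b) The last step in the proof of Theorem 1 is the usual chain argument on a compact set, as in [11]. Here compactness is obtained separately for each chain, and the set of solutions need not be compact.

## 5 The Palais–Smale condition at a single level

In this section $F$ has $K$-bounded values. In analogy with the Hausdorff-type distance of [7], put
$$D(A,B):=\max\{h_e(A,B),h_e(B,A)\}.$$
If $d_H$ denotes the Hausdorff distance, then $\|e\|=1$ and $e+c\mathbb B\subseteq K$ give
$$cD(A,B)\le d_H(A^\uparrow,B^\uparrow)\le D(A,B).$$
Hence the $K$-bounded sets $C$ with $C=C^\uparrow$ form a complete metric space under $D$. By Proposition 1(ii), $h_e$ is continuous on this space.

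**Definition 1** A *level* of $F$ is a limit, in this space, of a sequence $F(x_i)^\uparrow$. A level $C$ is *stable minimal* if, for every sequence $\{x_i\}$,
$$\limsup_i h_e(F(x_i),C)\le0\quad\text{implies}\quad D(F(x_i),C)\to0 .$$

Stable minimality is a counterpart for sets of strict minimality in vector optimization, see [22]. For a real function bounded from below, the only stable minimal level is $[\inf f,+\infty)$.

**Condition (PS)$_C$** A sequence $\{x_i\}$ has a convergent subsequence whenever $D(F(x_i),C)\to0$ and $\rho(x_i)\lambda(x_i)\to0$.

For $K$-compact-valued maps, (PS) implies (PS)$_C$ at every level. Indeed, such a sequence satisfies $C-e\preceq_lF(x_i)\preceq_lC+e$ for large $i$, and $0\le|\nabla F|\le\lambda$. The converse fails.

*Example 1* Let $Y=\mathbb R^2$ with the maximum norm, $K=\mathbb R^2_+$ and $e=(1,1)$. For $x\in\mathbb R$ put $F(x)=\{(0,1),(x^2,0)\}$. Every point is a weak $\preceq_l$-minimizer, so $|\nabla F|\equiv0$. Since $\{0\}\preceq_lF(x)\preceq_l\{(0,1)\}$, condition (PS) fails. On the other hand, $D(F(x),F(u))=\min\{1,|x^2-u^2|\}$, so (PS)$_C$ holds at every level. The only $\preceq_l$-minimizer is $0$.

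The scalar case of the next theorem is classical, see [2].

**Theorem 2** *Assume that $F$ has closed lower level sets and that $C$ is a stable minimal level. The following are equivalent.*

(i) *(PS)$_C$ holds.*

(ii) *Every sequence with $h_e(F(x_i),C)\to0$ has a subsequence converging to a point $\bar x$ with $F(\bar x)^\uparrow=C$.*

*In this case $\{x:F(x)^\uparrow=C\}$ is a nonempty compact set of $\sqsubseteq$-minimizers.*

*Proof* Applying Definition 1 to constant sequences, we see that
$$F(x)\sqsubseteq C\quad\text{implies}\quad F(x)^\uparrow=C. \tag{2}$$
In particular, $h_e(F(u),C)\ge0$ for all $u$. Since $h_e(F(u),C)\le h_e(F(u),F(x))+h_e(F(x),C)$, it follows that
$$0\le\theta(x)\le h_e(F(x),C)\le D(F(x),C). \tag{3}$$
Thus (ii) implies (i).

Assume (i) and let $h_e(F(x_i),C)\to0$. By (3), after discarding finitely many terms, $\theta(x_i)\le\eta_i^2$ with $0<\eta_i\le1/2$ and $\eta_i\to0$. Proposition 3 gives $u_i\in L(x_i)$ with
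$$d(u_i,x_i)\le\eta_i\rho(x_i),\qquad\rho(u_i)\lambda(u_i)\to0 .$$
We have $h_e(F(u_i),C)\le h_e(F(x_i),C)$, so stability yields $D(F(u_i),C)\to0$. By (i), $u_i\to\bar x$ along a subsequence.

From $\rho(x_i)\le\rho(u_i)+\eta_i\rho(x_i)$ we get $\rho(x_i)\le2\rho(u_i)$. Hence $d(u_i,x_i)\to0$ and $x_i\to\bar x$ along the same subsequence. The function $h_e(F(\cdot),C)$ is lower semicontinuous, so $F(\bar x)\sqsubseteq C$, and (2) gives (ii).

The set in the last assertion is nonempty and compact by (ii), since $C$ is a level. Its points are $\sqsubseteq$-minimizers by (2). □

Stability cannot be replaced by minimality among the levels.

*Example 2* Take $Y,K,e$ as in Example 1 and $X=\bigcup_{n\ge2}[n,n+1/n]$. Put
$$F(n+s)=\{(0,0),(n,-ns)\}+(2/n-s)e,\qquad 0\le s\le1/n.$$
This map is continuous and $K$-bounded. The set $K$ is a level, because $D(F(n),K)=2/n$. It is not attained, because $h_e(F(n+s),K)\ge1/n$.

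If a level $C\sqsubseteq K$ is the limit of $F(n_i+s_i)^\uparrow$, the last inequality forces $n_i\to\infty$. The second point of $F(n_i+s_i)$ then escapes to infinity, so $C=K$. Thus $K$ is minimal among the levels.

Finally, $\lambda(n+s)\ge1$ for $s<1/n$, while $D(F(n+1/n),K)\ge1/2$. So (PS)$_K$ holds vacuously.

We now show that stable minimal levels exist under either of the following hypotheses.

**(H1)** $K$ is polyhedral and $F$ is $K$-bounded.

**(H2)** $S$ is norm compact and $F(X)$ is bounded.

The base $S$ is norm compact whenever $\dim Y<\infty$, and also, for instance, for the cone of nonnegative functions in $C^1[0,1]$.

**Theorem 3** *Assume that $F$ has closed lower level sets and that (H1) or (H2) holds.*

(i) *For every $\epsilon>0$ there are finitely many stable minimal levels $C_1,\dots,C_m$ such that each $x\in X$ satisfies $C_j\sqsubseteq F(x)+\epsilon e$ for some $j$.*

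(ii) *If (PS)$_C$ holds at one stable minimal level $C$, then $F$ has a $\sqsubseteq$-minimizer $\bar x$ with $F(\bar x)^\uparrow=C$.*

(iii) *For every $x_0\in X$ there is a level $C\sqsubseteq F(x_0)$ such that (PS)$_C$ implies that $L(x_0)$ contains a $\sqsubseteq$-minimizer of $F$.*

*In (ii) and (iii) one also obtains a weak $\preceq_l$-minimizer, and a $\preceq_l$-minimizer if the values are $K$-closed.*

The proof rests on two lemmas. Call $U\subseteq\mathbb N^m$ an *upper set* if $U+\mathbb N^m=U$, where $\mathbb N=\{0,1,\dots\}$. Maclagan [18, Theorem 1.2] proved that the upper sets, ordered by inclusion, contain no infinite antichain. By Dickson's lemma they contain no infinite strictly increasing sequence. Ramsey's theorem therefore gives:

(M) every sequence of upper sets in $\mathbb N^m$ has indices $i<j$ with $U_j\subseteq U_i$.

We combine (M) with rounding to a grid, a device familiar from the approximation of Pareto sets [19].

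**Lemma 1** *Assume (H1) or (H2). For every sequence $\{x_i\}$ and every $\delta>0$ there are $i<j$ with $h_e(F(x_i),F(x_j))\le\delta$.*

*Proof* Under (H1), write $K=\{y:\ell(y)\ge0\}$, where $\ell=(\ell_1,\dots,\ell_m)$ has components in $S$ and inequalities are componentwise. After a translation we may assume that $F(X)\subseteq K$. Apply (M) to
$$U_i:=\{z\in\mathbb N^m:\ \ell(a)\le\delta z\text{ for some }a\in F(x_i)\}$$
to get $i<j$ with $U_j\subseteq U_i$. For $b\in F(x_j)$, the vector $z=\lceil\ell(b)/\delta\rceil$ belongs to $U_j$, hence to $U_i$. So some $a\in F(x_i)$ satisfies $\ell(a)\le\delta z\le\ell(b+\delta e)$. This means $b+\delta e\in a+K$, as required.

Under (H2), the elements of $F(X)$, viewed as functions on the norm compact set $S$, are uniformly bounded and equi-Lipschitz. By the Arzelà–Ascoli theorem, $F(X)$ can be partitioned into finitely many cells of $p$-diameter at most $\delta$. There are $i<j$ such that $F(x_i)$ and $F(x_j)$ meet the same cells. For each $b\in F(x_j)$, some $a\in F(x_i)$ has $p(b-a)\le\delta$, and again $b+\delta e\in a+K$. □

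The next proof follows the pattern of the nested-slice construction of denting points, see [20].

**Lemma 2** *Assume (H1) or (H2). For every $x_0\in X$ and $\epsilon>0$ there is a stable minimal level $C$ with $h_e(C,F(x_0))\le\epsilon$.*

*Proof* For $\eta>0$ put $O(x,\eta):=\{u:h_e(F(u),F(x))<\eta\}$. This set contains $x$. If $u\in O(x,\eta)$, then $O(u,r)\subseteq O(x,\eta)$ for all small $r>0$, by the triangle inequality.

We claim that, for every $\delta>0$, each $O(x,\eta)$ contains a set $O(x',\eta')$ on which $D(F(\cdot),F(x'))\le\delta$.

Suppose not. Starting from $u_1=x$ and $r_1=\min\{\eta,\delta/2\}$, we can choose inductively $u_{i+1}$ and $0<r_{i+1}\le\delta/2$ with
$$O(u_{i+1},r_{i+1})\subseteq O(u_i,r_i),\qquad D(F(u_{i+1}),F(u_i))>\delta .$$
Since $h_e(F(u_{i+1}),F(u_i))<\delta/2$, we must have $h_e(F(u_i),F(u_{i+1}))>\delta$. For $j>i$, the point $u_j$ lies in $O(u_{i+1},r_{i+1})$, and so
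$$h_e(F(u_i),F(u_j))\ge h_e(F(u_i),F(u_{i+1}))-h_e(F(u_j),F(u_{i+1}))>\delta/2 .$$
This contradicts Lemma 1 and proves the claim.

Put $\eta_0=\epsilon$. Using the claim, choose for $n\ge1$ sets
$$O(x_n,\eta_n)\subseteq O(x_{n-1},\eta_{n-1}/2)$$
such that $D(F(\cdot),F(x_n))\le2^{-n}$ on $O(x_n,\eta_n)$. For $m>n$ we have $x_m\in O(x_n,\eta_n/2)$. Hence $F(x_n)^\uparrow$ converges to a level $C$, and
$$h_e(C,F(x_n))\le\eta_n/2\quad(n\ge0),\qquad D(C,F(x_n))\le2^{-n}\quad(n\ge1).$$
In particular, $h_e(C,F(x_0))\le\epsilon$.

Let $\limsup_i h_e(F(v_i),C)\le0$ and fix $n\ge1$. For large $i$ the triangle inequality gives $v_i\in O(x_n,\eta_n)$, and then $D(F(v_i),C)\le2^{1-n}$. So $C$ is stable minimal. □

*Proof of Theorem 3* (i) There is a finite set $N\subseteq X$ such that every $x$ satisfies $h_e(F(z),F(x))\le\epsilon/2$ for some $z\in N$. Otherwise we could choose inductively a sequence contradicting Lemma 1. Now apply Lemma 2, with $\epsilon/2$, at each point of $N$.

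(ii) This follows from Theorem 2.

(iii) The restriction of $F$ to the complete space $L(x_0)$ satisfies the same hypotheses and has the same global slope as $F$ there. By Lemma 2 it has a stable minimal level $C$. This is a level of $F$, and $C\sqsubseteq F(x_0)$ by continuity of $h_e$. If $F$ satisfies (PS)$_C$, so does the restriction. By Theorem 2 the restriction has a $\sqsubseteq$-minimizer, and such a point is also a $\sqsubseteq$-minimizer of $F$.

The final assertion follows from Proposition 4. □

*Remark 2* (a) If (PS)$_C$ holds at the finitely many levels in (i), then finitely many $\sqsubseteq$-minimizers dominate all values of $F$ up to $\epsilon e$.

(b) In (iii), it is enough that the restriction of $F$ to $L(x_0)$ satisfy (H1) or (H2).

## 6 Characterization of the ordering cones

The hypotheses on the cone in Theorem 3 cannot be weakened. Below, *Lipschitz* refers to the Hausdorff distance. A map $F$ on $[0,\infty)$ is *$K$-convex* if
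$$F(\alpha s+(1-\alpha)t)\preceq_l\alpha F(s)+(1-\alpha)F(t)\qquad\text{for all } s,t\ge0,\ \alpha\in[0,1].$$

**Theorem 4** *The following are equivalent.*

(a) *$K$ is polyhedral.*

(b) *Whenever $F$ is a $K$-bounded map on a complete metric space, has closed lower level sets and satisfies (PS)$_C$ at every level, each set $L(x_0)$ contains a $\sqsubseteq$-minimizer.*

(c) *Whenever $F:[0,\infty)\rightrightarrows Y$ is $K$-bounded, $K$-convex and Lipschitz, has compact convex values and satisfies (PS)$_C$ at every level, it has a weak $\preceq_l$-minimizer.*

*The equivalence remains true if (a) is replaced by "$S$ is norm compact" and, in (b) and (c), $K$-boundedness is replaced by boundedness of the range of $F$.*

We first construct a uniformly separated antichain in $K$.

**Lemma 3** *If $K$ is not polyhedral, there are $y_n\in K$ and $k_n\in S$, $n\ge0$, such that*
$$k_i(y_j)\ge k_i(y_i)+1\qquad\text{for all } i\ne j. \tag{4}$$
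*If $S$ is not norm compact, such a sequence $\{y_n\}$ exists and can be taken bounded.*

*Proof* Suppose first that $\dim Y<\infty$. By Straszewicz's theorem [21, Section 18], $S$ is the closed convex hull of its exposed points. If there were finitely many of them, $K$ would be polyhedral. So we can choose distinct exposed points $k_n$ converging to some $k_\infty\in S$, with $k_n\neq k_\infty$ for all $n$.

Let $b_n\in Y$ be such that $k_n$ is the unique minimizer of $k\mapsto k(b_n)$ on $S$. Subtracting $k_n(b_n)e$, we may assume that $k_n(b_n)=0$, and then $b_n\in K$. The compact set $\{k_i:i\ne n\}\cup\{k_\infty\}$ does not contain $k_n$, so $\inf_{i\ne n}k_i(b_n)>0$. Large positive multiples $y_n$ of $b_n$ satisfy (4).

Now suppose that $\dim Y=\infty$. Choose inductively $u_n\in\bigcap_{i<n}\ker\ell_i$ with $p(u_n)=1$. After changing the sign of $u_n$ if necessary, choose $\ell_n\in S$ with $\ell_n(u_n)=-1$.

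All the numbers $\ell_j(u_i)$ lie in $[-1,1]$. By Ramsey's theorem we may pass to a subsequence for which those with $i<j$ lie in one interval of length $1/2$. Put
$$z_n:=u_{2n}-u_{2n+1}+2e\in K,\qquad k_n:=\ell_{2n}.$$
Then $k_n(z_n)=1$. Moreover, $k_n(z_j)=2$ for $j>n$, and $k_n(z_j)\ge3/2$ for $j<n$. Thus $y_n:=2z_n$ satisfies (4).

Finally, suppose that $S$ is not norm compact, so that $\dim Y=\infty$. We claim that there is $\gamma>0$ such that every closed subspace $Z$ of finite codimension contains some $u$ with $p(u)>\gamma\|u\|$. Otherwise, for every $\gamma>0$ there would be such a subspace $Z$ with $\|k|_Z\|\le\gamma$ for all $k\in S$. By the Hahn–Banach theorem, $S$ would lie within $\gamma$ of the finite-dimensional annihilator of $Z$. Being bounded and closed, $S$ would then be norm compact, a contradiction. So the vectors $u_n$ above can be chosen with $\|u_n\|<1/\gamma$. □

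*Proof of Theorem 4* In both versions, (a) implies (b) by Theorem 3(iii). Also (b) implies (c) by Proposition 4, since a Lipschitz map is $K$-u.s.c.

Suppose that (a) fails, and take $y_n,k_n$ from Lemma 3. Put $T_n:=n(1+\|y_n-y_0\|)$, so that $T_0=0$ and $T_n\ge n$. For $t\ge0$, let $P(t)$ be the closure of the set of finite convex combinations $\sum_n\mu_ny_n$ with $\sum_n\mu_nT_n\le t$. Define
$$F(t):=P(t)+\frac{e}{1+t}.$$

*The map belongs to the class in (c).* We have $F(t)\subseteq K$, so $F$ is $K$-bounded. Its range is bounded if $\{y_n\}$ is. The graph of $P$ is convex and $t\mapsto1/(1+t)$ is convex, so $F$ is $K$-convex with convex values.

For $n\ge1$, the vectors $v_n:=(y_n-y_0)/T_n$ satisfy $\|v_n\|\le1/n$, and
$$\sum_n\mu_ny_n=y_0+\sum_{n\ge1}\mu_nT_nv_n .$$
Hence $P(t)$ is a closed subset of the compact set $y_0+t\,\overline{\operatorname{conv}}\{0,v_1,v_2,\dots\}$.

Let $0\le t<s$. Multiplying the weights $\mu_n$, $n\ge1$, by $t/s$ and adjusting $\mu_0$ shows that
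$$P(t)\subseteq P(s)\subseteq P(t)+(s-t)\mathbb B .$$
So $F$ is Lipschitz.

*The condition (PS)$_C$ holds at every level.* Given $t$, choose $n\ge1$ with $T_n\ge2t$. Every combination admissible for $t$ has $\mu_n\le1/2$. By (4),
$$k_n(y)\ge k_n(y_n)+\frac12+\frac1{1+t}\qquad\text{for all }y\in F(t)^\uparrow .$$
For $s\ge T_n$ we have $s\ge t$ and $y_n+e/(1+s)\in F(s)$. Therefore
$$D(F(t),F(s))\ge h_e(F(t),F(s))\ge\tfrac12\qquad\text{for all }s\ge T_n .$$
It follows that a sequence $\{t_i\}$ whose values converge in $D$ is bounded. It has a convergent subsequence, whatever its slopes are.

*There is no weak $\preceq_l$-minimizer.* For $s>t$, the inclusion $P(t)\subseteq P(s)$ gives
$$h_e(F(s),F(t))\le\frac1{1+s}-\frac1{1+t}<0 .$$
Thus $\theta(t)>0$ for all $t$, and Remark 1(a) applies. So (c) fails. □

*Remark 3* The counterexample makes no use of slopes. Hence Theorem A with (PS) restricted to sequences whose values converge in $D$ is true exactly for polyhedral cones, whether it is formulated with Ha's slope or with $\lambda$. It fails, for example, for the Lorentz cone in $\mathbb R^3$ and for the cone of positive semidefinite matrices of order at least two. For these cones, Theorem 1 still applies, and so does Theorem 3 for maps with bounded range.
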